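# Deep-Relative-Trust Diffusion Can Polarize: Consensus Time and a Step-Size Threshold at $\sqrt{\kappa}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep-relative-trust (DRT) diffusion computes its combination weights, layer by layer, from the models being combined. We ask whether this feedback allows a disagreement to sustain itself. The answer is decided by the constant $\kappa$ that is added to the squared layer norms for numerical stability. On every graph, agents with a common initialization stay together if the step-size is below $\sqrt\kappa$. On a ring with four extra leaves, with quadratic costs, they split into camps that never agree if it is above $\sqrt\kappa$. The two thresholds match up to polynomial factors and a term exponentially small in the network size. Without gradient steps, we bound the consensus time by a polynomial in the network size and $1/\kappa$ for fixed degree and clipping level, where earlier bounds are exponential in the diameter. The dependence on $1/\kappa$ cannot be made logarithmic.

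## I. Introduction

Let $K$ agents each hold a neural network with $L$ layers, and write $w_k=\mathrm{col}\{w_k^{(p)}\}_{p=1}^L$ for the parameters of agent $k$. To minimize $J=\frac1K\sum_kJ_k$, diffusion strategies [2] alternate a stochastic gradient step with an average over the neighborhood $\mathcal N_k$:

$$
\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\widehat{\nabla J}_k(\boldsymbol w_{k,i-1}),\qquad
\boldsymbol w^{(p)}_{k,i}=\sum_{\ell\in\mathcal N_k}\boldsymbol a^{(p)}_{\ell k,i}\,\boldsymbol\psi^{(p)}_{\ell,i}. \tag{1}
$$

With fixed weights and bounded gradients, the disagreement between agents is at most of the order of $\mu$ times the mixing time of the graph.

Li, Fainman and Vlaski [1] derive the weights in (1) from the deep relative trust [3] between the current models. In their experiments, the resulting algorithm converges as fast as diffusion with Metropolis weights. Their disagreement bound uses only a lower bound on the weights, which they enforce by clipping, together with a theorem of Tsitsiklis [4].

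Bounds of this kind are exponential in the diameter of the graph, and exponential times do occur when the weights or links follow an adversarial schedule [5], [6]. The polynomial bounds known to us require doubly stochastic matrices [7], or a Perron vector that is constant or nearly so [6], [8]. DRT weights have neither property. They also differ from bounded-confidence rules [9], which form clusters by cutting links. DRT keeps every link and tends to favor dissimilar neighbors, a feature that promotes consensus in other models [10].

In this work we ask whether DRT weights can, with no adversary, sustain the disagreement that generates them. We find that they can. The deciding quantity is the stabilizer $\kappa$, which does not appear in the guarantees of [1]. Theorem 1 gives a polynomial bound on the consensus time, by means of a maximum principle shared by all layers. Theorems 2 and 3 locate, up to polynomial factors, the step-size at which permanent disagreement becomes possible.

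## II. The DRT Combination Step

The neighborhood $\mathcal N_k$ includes $k$. We write $n_k=|\mathcal N_k|$ and $n=\max_kn_k$, and take the graph weights of [1] to be $c_{\ell k}=1$ for $\ell\in\mathcal N_k$. Fix $\kappa>0$ and a clipping level $N\in[1,\infty]$. For a collection of models $x=\{x_k\}$, define

$$
s(v)=\|v\|^2+\kappa,\qquad
F^{(p)}_{\ell k}=1+\frac{\|x_k^{(p)}-x_\ell^{(p)}\|^2}{s(x^{(p)}_\ell)},\qquad
\Pi_{\ell k}=\prod_{p=1}^LF^{(p)}_{\ell k}.
$$

Given positive *raw weights* $b_\ell$ for $\ell\in\mathcal N_k\setminus\{k\}$, let $\mathsf W_k(b)$ be the following probability vector on $\mathcal N_k$. It gives mass $1/n_k$ to $k$, and divides the rest in proportion to the clipped weights $\min\{b_\ell,N\min_{\ell'}b_{\ell'}\}$. The weights of [1] are then

$$
a^{(p)}_{\cdot k}=\mathsf W_k\big(b^{(p)}_{\cdot k}\big),\qquad
b^{(p)}_{\ell k}=\frac{\Pi_{\ell k}}{F^{(p)}_{\ell k}\,s(x_\ell^{(p)})}. \tag{2}
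$$

We denote the combination step by $T(x)_k^{(p)}=\sum_\ell a^{(p)}_{\ell k}x_\ell^{(p)}$. In [1] the weights are written in terms of $\boldsymbol w_{k,i}$, which is the output of this step. We evaluate them at the models being exchanged, so that $\boldsymbol w_i=T(\boldsymbol\psi_i)$.

Disagreement in layer $p$ is measured by $D_p(x)=\max_{k,\ell}\|x_k^{(p)}-x_\ell^{(p)}\|$. Averaging never increases it.

## III. Convergence Analysis

**Assumption 1 (Connected graph).** The graph is undirected and connected, and $K\ge2$.

When all models agree, (2) reduces to the uniform rule $P_{k\ell}=1/n_k$ for $\ell\in\mathcal N_k$, whose stationary distribution is $\pi_k\propto n_k$. Let $\tau$ be the least integer such that $[P^\tau]_{k\ell}\ge\frac34\pi_\ell$ for all $k,\ell$. This mixing time is polynomial in $K$ on every graph, and is $O(K^2\log K)$ for bounded degrees [11], [12].

**Lemma 1 (Comparison of weights).** Every entry of $\mathsf W_k(b)$ is at least $1/(nN)$. If $c_1b_\ell\le b'_\ell\le c_2b_\ell$ for all $\ell$, then $\mathsf W_k(b')$ and $\mathsf W_k(b)$ are within total variation distance $1-c_1/c_2$.

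*Proof.* Clipped weights differ from one another by a factor of at most $N$, which gives the first claim. Clipping preserves both assumed inequalities, so $\mathsf W_k(b')\ge(c_1/c_2)\mathsf W_k(b)$ entrywise. ∎

**Lemma 2 (Contraction near consensus).** Suppose that $\Pi_{\ell k}\le1+(40\tau)^{-2}$ for all $k$ and $\ell\in\mathcal N_k$ during $\tau$ consecutive rounds. Then the product of the combination matrices of layer $p$ over these rounds contracts $D_p$ by a factor $1/2$.

*Proof.* Let $\varepsilon=1/(40\tau)$. Since $\sqrt s$ is 1-Lipschitz, the numbers $s(x_k^{(p)})\,b^{(p)}_{\ell k}$ lie between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2(1+\varepsilon^2)$. By Lemma 1, every weight vector is within $5\varepsilon=1/(8\tau)$ of the uniform one. The weight vectors of the product are therefore within $1/8$ of the rows of $P^\tau$, and hence within $1/2$ of one another. The corresponding averages of any collection of vectors differ by at most half its diameter. ∎

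### A. Common Weights

Far from consensus, the layers use different weights and none has a fixed Perron vector. They can nevertheless be compared with a single set of weights, obtained by removing the denominator in (2):

$$
q_{\cdot k}=\mathsf W_k(\Pi_{\cdot k}),\qquad
\zeta_k=\frac{n_k}{n_k-1}\sum_{\ell\ne k}q_{\ell k}\Big(1-\frac1{\Pi_{\ell k}}\Big)\in[0,1).
$$

Set $\beta=1$ if $N=\infty$, or if the graph is a ring or a path. Otherwise set $\beta=768(nN)^4$. For a model $v$, let

$$
\Phi(v)=\sum_{p=1}^L\Big[\big(1+\|v^{(p)}\|^2/\kappa\big)^\beta-1\Big].
$$

**Lemma 3 (Maximum principle).** Under Assumption 1, for every $x$ and $k$,

$$
\Phi\big(T(x)_k\big)\le\sum_{\ell\in\mathcal N_k}q_{\ell k}\,\Phi(x_\ell)-\frac{\zeta_k}{3n}. \tag{3}
$$

*Proof.* See Appendix A. ∎

For $\beta=1$ we have $\Phi(v)=\|v\|^2/\kappa$. The largest model norm in the network then never increases, which is false for general layer-dependent weights.

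### B. Consensus Time and Network Disagreement

**Theorem 1 (Consensus time).** Under Assumption 1, if $\|x_k\|\le R$ for all $k$, then for all $i$ and $p$,

$$
D_p(T^ix)\le2^{\,1-(i-i_o)/\tau}D_p(x),\qquad
i_o=12800\,Kn^3\tau^3\Big[\Big(1+\frac{R^2}{\kappa}\Big)^{\beta}-1\Big].
$$

*Proof.* The clipped values $\tilde\Pi_{\ell k}$ of $\Pi_{\ell k}$ lie in $[1,\Pi_{\ell k}]$. It follows that $1-\zeta_k\le(n_k-1)/\sum_{\ell\ne k}\tilde\Pi_{\ell k}$, and hence that $q_{\ell k}\ge(1-\zeta_k)P_{k\ell}$.

Let $M_i$ be the largest value of $\Phi$ at round $i$. By (3) it is non-increasing. Fix $i$, and at this and all later rounds put

$$
g_k=\min\{1,\;3n(M_i-\Phi(x_k))\}\in[0,1].
$$

By (3), the values $g'$ one round later satisfy

$$
g'_k\ge(1-\zeta_k)[Pg]_k+\zeta_k\ge\max\{[Pg]_k,\ \zeta_k\}. \tag{4}
$$

Thus $g$ spreads at least as fast as it would under the uniform rule, whatever the actual weights are.

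Call round $i$ *bad* if some agent has $\zeta_k\ge\zeta_0\triangleq1/(3200n\tau^2)$. In that case (4) gives $g_k\ge\zeta_0$ at round $i+1$, and $g\ge\frac34\pi_k\zeta_0$ at every agent after $\tau$ further rounds. Since $\pi_k\ge2/(Kn)$,

$$
M_{i+\tau+1}\le M_i-\frac1{6400Kn^3\tau^2}.
$$

Divide time into blocks of $\tau$ rounds. Counting even and odd blocks separately, at most $12800Kn^3\tau^2M_0$ blocks contain a bad round. By convexity, $M_0\le(1+R^2/\kappa)^\beta-1$, so this number is at most $i_o/\tau$.

The neighbor with the largest $\Pi_{\ell k}$ has weight at least $1/n$ in the average defining $\zeta_k$. In a round that is not bad, we therefore have $1-1/\Pi_{\ell k}\le n\zeta_0$, and so $\Pi_{\ell k}\le1+(40\tau)^{-2}$ throughout the network. By Lemma 2, each block without a bad round halves $D_p$. ∎

For given $R$, the bound does not depend on the depth or width of the models. It is linear in $R^2/\kappa$ on rings for every $N$, and on all graphs when $N=\infty$. In particular, clipping is not needed for consensus in polynomial time.

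With gradient steps, Lemma 2 gives a sufficient condition for the agents to remain clustered.

**Theorem 2 (Below the threshold).** Under Assumption 1, suppose that all agents start from the same model and that $\|\widehat{\nabla J}_k\|\le G$ along the trajectory. If

$$
\mu G\le\frac{\sqrt\kappa}{340\,\tau^2\sqrt L},
$$

then $D_p(\boldsymbol w_i)\le6\tau\mu G$ for all $i$ and $p$.

*Proof.* Put $\boldsymbol\psi_0=\boldsymbol w_0$. Each gradient step adds at most $2\mu G$ to $D_p$. Suppose that $D_p(\boldsymbol\psi_i)\le4\tau\mu G$ for all $p$ at the start of a block of $\tau$ rounds. During the block, $D_p\le6\tau\mu G$, and so

$$
\Pi_{\ell k}\le\exp(36L\tau^2\mu^2G^2/\kappa)\le1+(40\tau)^{-2}.
$$

By Lemma 2, at the end of the block the initial disagreement contributes at most $2\tau\mu G$. The gradient steps contribute at most another $2\tau\mu G$. The claim follows by induction. ∎

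## IV. A Network That Polarizes

We now show that the restriction on $\mu$ in Theorem 2 is necessary up to polynomial factors, and that Theorem 1 must contain a power of $1/\kappa$.

### A. Setup

Take a ring of $8m$ agents. Choose four equally spaced *hubs* and attach one leaf to each, so that $K=8m+4$. Each model has two scalar layers.

We define a profile $h=\{h_k\}$. In cyclic order, the hubs receive

$$
(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1),
$$

and each leaf receives the value of its hub. On the arc between two consecutive hubs, one layer changes sign. We call it *active* and the other layer *passive*. Number the agents of the arc by $j=0,\dots,2m$, starting at the hub where the active layer is $+1$. Set

$$
h_j^{\rm act}=-h^{\rm act}_{2m-j}=N^{-j}\ \ (j<m),\qquad h_m^{\rm act}=0,\qquad
h_j^{\rm pas}=\pm\big(2-N^{-\min(j,2m-j)}\big),
$$

where the last sign is the one shared by the two hubs. Away from the hubs, the agents form four camps near $(\pm2,0)$ and $(0,\pm2)$.

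The local costs are

$$
J_k(w)=\tfrac12\|w-h_k\|^2. \tag{5}
$$

They do not depend on $\mu$ or $\kappa$, and $J$ is minimized at zero. The gradient noise may be arbitrary, provided that its entries are bounded by $\sigma$ in absolute value.

### B. Results and Discussion

**Theorem 3 (Above the threshold).** There is an absolute constant $N_0$ with the following property. Let $N_0\le N\le m^2/100$, and put $r=m-\lceil4\sqrt N\rceil$ and $\Lambda=480m^4N^2$.

(a) Under repeated combination,

$$
\|T^i(h)-h\|_\infty\le\frac2m\qquad\text{for all } i\le\frac{1}{\Lambda(\sqrt\kappa+N^{-r})}.
$$

(b) Run DRT diffusion on the costs (5) from $\boldsymbol w_{k,0}=0$. If $\sigma\le1/(2\Lambda)$ and

$$
2\Lambda(\sqrt\kappa+N^{-r})\le\mu\le\tfrac12,
$$

then for every agent $k$ and every time $i$,

$$
\big\|\boldsymbol w_{k,i}-\big(1-(1-\mu)^i\big)h_k\big\|_\infty\le\frac2m.
$$

*Proof.* See Appendix B. ∎

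The choice $N=2K$ of [1] is admissible for all large $m$, and gives $N^{-r}=K^{-(1/8-o(1))K}$.

*1) Mechanism.* The active layer shrinks by a factor $N$ with each step away from a hub. DRT measures differences relative to the neighbor's norm, so in both layers an agent weights its outward neighbor $N$ times more than its inward one. These are exactly the weights that reproduce the sequence $N^{-j}$. At a hub, the leaf has by far the smallest raw weight, so the two ring neighbors are clipped to equal weights. The pattern breaks only where the active layer approaches $\sqrt\kappa$, and this determines the leakage per round.

The profile winds around the origin like the twisted states of oscillator rings [13]. Here, however, the state space is Euclidean and every combination is convex.

*2) Steady-state performance.* In part (b), every agent ends up near the model it would have learned alone. Classical diffusion with weights $P$ behaves very differently. Since $\sum_k\pi_kh_k=0$, we have $\|P^th\|_\infty\le4^{1-\lfloor t/\tau\rfloor}$. Summing over $t$ shows that all its iterates satisfy $\|\boldsymbol w_{k,i}\|_\infty\le6\tau\mu+\sigma$, which is close to the global minimizer when $\mu\tau$ is small.

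The DRT iterates stay in $[-3,3]^2$, so Theorem 2 applies to this example with $G=9$. For $\kappa\ge N^{-2r}$, the long-run disagreement is therefore

$$
O(\tau\mu)\ \text{ if }\ \mu\le\frac{\sqrt\kappa}{5000\,\tau^2},\qquad\qquad
\text{at least }3\ \text{ if }\ 4\Lambda\sqrt\kappa\le\mu\le\tfrac12.
$$

A worst-case guarantee comparable to that of classical diffusion thus requires $\kappa$ to be at least of order $\mu^2$, up to polynomial factors. A bound of the form $C\mu$ that is uniform in $\kappa$, such as the one in [1], must have an exponentially large $C$ or be restricted to exponentially small step-sizes.

*3) Convergence rate.* Fix $N\ge N_0$ and consider graphs of maximum degree three, with models of bounded norm. By Theorems 1 and 3(a), the worst-case time needed to halve the disagreement lies between

$$
\frac{\min\{\kappa^{-1/2},\,N^{K/8}\}}{\mathrm{poly}(K)}\qquad\text{and}\qquad\mathrm{poly}(K,1/\kappa).
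$$

No bound that is polynomial in $K$ and $\log(1/\kappa)$ is possible.

*4) Limitations.* We have not determined the exact exponent of $1/\kappa$ in the consensus time. Outside rings and paths, $\beta$ grows with finite $N$, so there Theorem 1 does not improve on earlier bounds when $N=2K$. Theorem 3 uses clipping, and we do not know whether the unclipped rule is also slow. Its constants are large, and it makes no claim about the 16-agent experiments of [1].

## Appendix

### A. Proof of Lemma 3

Fix $k$ and $p$. Write $z=x_k^{(p)}$, $y_\ell=x_\ell^{(p)}$, $F_\ell=F^{(p)}_{\ell k}$, $z'=T(x)_k^{(p)}$ and $\theta=1/n_k$. Let

$$
S(y)=s(y)+\|y-z\|^2,
$$

so that $b^{(p)}_{\ell k}=\Pi_{\ell k}/S(y_\ell)$. Let $\nu$ and $\nu'$ be the distributions $q_{\cdot k}$ and $a^{(p)}_{\cdot k}$ conditioned on $\ell\ne k$. We will show that

$$
s(z')^\beta\le\mathbb E_q\,s(y)^\beta-\frac{\kappa^\beta}{3n}\,\mathbb E_\nu\Big(1-\frac1F\Big). \tag{6}
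$$

Summing (6) over the layers gives (3), because $\sum_p(1-1/F^{(p)})\ge1-1/\Pi$.

*No clipping.* Here $\nu'\propto\nu/S$. The mean $u=\mathbb E_{\nu'}y$ therefore satisfies $\mathbb E_\nu[(y-u)/S(y)]=0$. Put $e=y-u$, $X=u^\top e$ and $Y=(y-z)^\top e$. Then $S(y)-S(u)=2X+2Y$, and

$$
\|y\|^2-\|u\|^2-2X\frac{S(u)}{S(y)}
=\|e\|^2+\frac{4X(X+Y)}{S(y)}
\ge\|e\|^2-\frac{Y^2}{S(y)}\ge\frac{\|e\|^2}{F}.
$$

The last term on the left has mean zero under $\nu$. Hence

$$
\|u\|^2\le\mathbb E_\nu\|y\|^2-\mathbb E_\nu\frac{\|y-u\|^2}{F}. \tag{7}
$$

Since $z'=\theta z+(1-\theta)u$,

$$
\|z'\|^2=\theta\|z\|^2+(1-\theta)\big(\|u\|^2-\theta\|z-u\|^2\big).
$$

By the Cauchy–Schwarz inequality,

$$
\frac{\|y-u\|^2}{F}+\theta\|z-u\|^2\ge\frac{\|y-z\|^2}{F+n_k}\ge\frac{\kappa}{n_k+1}\Big(1-\frac1F\Big).
$$

Combining these relations with $(1-\theta)/(n_k+1)\ge1/(3n)$ gives (6) with $\beta=1$.

*Rings and paths.* The preceding argument applies to any $\nu$, provided that $\nu'\propto\nu/S$. It also applies when $\nu'=\nu$, since (7) then follows from $F\ge1$. This covers an agent with a single neighbor.

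With two neighbors, clipping projects the log-ratio of their weights onto $[-\log N,\log N]$. The projection is monotone and 1-Lipschitz, so the actual $\nu'$ is a convex combination of the two choices above. As $s(z')$ is convex in $\nu'$, (6) holds with $\beta=1$.

*General case.* Let $\rho=1/(nN)$, $\Delta=\max_\ell\|y_\ell-z\|$ and $\mathcal M_\gamma=(\mathbb E_qs^\gamma)^{1/\gamma}$. We claim that

$$
s(z')+\rho\Delta^2/4\le\mathcal M_\beta. \tag{8}
$$

By homogeneity in $(y,\sqrt\kappa)$, we may assume that $\max_{\ell\in\mathcal N_k}s(y_\ell)=1$. Put $\omega=1-\min_{\ell\in\mathcal N_k}s(y_\ell)$.

All values $S(y_\ell)$ lie in $[(1-2\Delta)_+^2,\,1+\Delta^2]$. By Lemma 1, $a=a^{(p)}_{\cdot k}$ is within total variation distance $4\Delta$ of $q_{\cdot k}$, and both have entries at least $\rho$. The variance of $y$ under $a$ is thus at least $\rho\Delta^2/2$, and

$$
s(z')\le\mathbb E_as-\frac{\rho\Delta^2}2,\qquad
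\mathbb E_as\le\min\{\mathbb E_qs+4\Delta\omega,\ 1-\rho\omega\}.
$$

Using $4\Delta\omega\le\rho\Delta^2/4+16\omega^2/\rho$, we obtain

$$
s(z')+\frac{\rho\Delta^2}4\le\min\Big\{\mathbb E_qs+\frac{16\omega^2}{\rho},\ 1-\rho\omega\Big\}.
$$

Let $\gamma=768/\rho^2\le\beta$. If $\omega\ge1/\gamma$, then

$$
\mathcal M_\beta\ge\rho^{1/\beta}\ge1-\frac1{\rho\beta}=1-\frac\rho\gamma\ge1-\rho\omega.
$$

If $\omega<1/\gamma$, then under $q$ the variable $Z=s/\mathbb E_qs$ has mean one, is at least $1-1/\gamma$, and has variance at least $\rho\omega^2/2$. Taylor's theorem and $(1-1/\gamma)^{\gamma-1}\ge1/3$ give

$$
\mathbb E_qZ^\gamma\ge1+\gamma^2\rho\omega^2/12.
$$

Since $\mathbb E_qs\ge\frac12$ and $(1+v)^{1/\gamma}\ge1+v/(2\gamma)$ for $v\in[0,1]$,

$$
\mathcal M_\beta\ge\mathcal M_\gamma\ge\mathbb E_qs+\frac{\gamma\rho\omega^2}{48}=\mathbb E_qs+\frac{16\omega^2}\rho.
$$

This proves (8). Raising it to the power $\beta$, and using $s(z')\ge\kappa$ and $\beta\rho\ge4$, gives

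$$
\mathbb E_qs^\beta\ge s(z')^\beta+\kappa^{\beta-1}\Delta^2.
$$

Finally $\Delta^2/\kappa\ge1-1/F_\ell$ for every $\ell$, so (6) follows. ∎

### B. Proof of Theorem 3

Throughout, $N$ and hence $m$ are sufficiently large. The constant $c>0$ and the constants in $O(\cdot)$ are absolute. Both parts of the theorem are instances of

$$
x_1=\alpha_1h+\xi_1,\qquad x_{i+1}=(1-\mu)T(x_i)+\mu h+\xi_{i+1},\qquad\|\xi_i\|_\infty\le\mu\sigma.
$$

For (a), take $\mu=0$ and $\alpha_1=1$. For (b), take $x_i=\boldsymbol\psi_i$ and $\alpha_1=\mu$. Define

$$
\epsilon=\sqrt\kappa+N^{-r}+\mu\sigma,\qquad\varphi=480m^3\epsilon,
$$

$$
\alpha_{i+1}=(1-\mu)\alpha_i+\mu,\qquad U_1=N^2\varphi,\qquad U_{i+1}=(1-\mu)U_i+N^2\varphi.
$$

In (a), $\alpha_i=1$ and $U_i=iN^2\varphi$. In (b), $\alpha_i=1-(1-\mu)^i$ and $U_i=\alpha_iN^2\varphi/\mu$. Since $mN^2\varphi=\Lambda\epsilon$, the hypotheses give, at all times under consideration,

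$$
N^2\varphi\le U_i\le\alpha_i/m,\qquad\alpha_i\le\alpha_{i+1}\le2\alpha_i. \tag{9}
$$

It suffices to prove that $\|T(x_i)-\alpha_ih\|_\infty\le2\alpha_i/m$.

We now drop the time index and mark the next time by a prime. Let $v_j=\alpha N^{-j}$, and define the integer $d$ by

$$
v_{d+1}\le\varphi/48<v_d.
$$

By (9) and the definition of $\epsilon$, we have $2\le d\le r$, $N^{-d}\le1/m$ and $d'\ge d$. Define the decreasing sequence

$$
\chi_t=\frac1t\quad(t\ge1),\qquad\chi_t=\frac{N^{1-t}}4+1-\frac t4\quad(t\le1).
$$

Let $y_j$ denote the active layer of $x$ on an arc. We prove by induction on time that

- **(I)** $\|x-\alpha h\|_\infty\le U$;
- **(II)** $y_j\le B_j\triangleq v_j+\varphi\chi_{j-d}$ for $0\le j\le2m$;
- **(III)** $|y_j-v_j|\le v_j/m+\varphi(3-j/m)$ for $0\le j\le m$.

Statements (II) and (III) are asserted on every arc, and also for the mirror image $y_j\mapsto-y_{2m-j}$. Changing the sign of a layer leaves the weights unchanged, so it suffices to treat one orientation.

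At the hubs, (II) and (III) follow from (I) and (9), because $\varphi\chi_{-d}\ge12\alpha$ and $y_{2m}<0$. All three statements hold at time one, because $\epsilon\le\varphi/(2m)$ and $v_m\le\varphi/48$. Assume that they hold at the current time.

**Step 1: The passive layer.** By (I), the passive values have modulus between $0.9\alpha$ and $2.1\alpha$. Their differences across an edge are within $2\alpha/m$ of those of $\alpha h$. Hence $F^{\rm pas}\le3$ on every edge. Put $\Gamma_j=F^{\rm pas}_{j-1,j}/F^{\rm pas}_{j+1,j}$. We claim that

$$
\Gamma_j\le3\ \text{ for }0<j<2m,\qquad\Gamma_j\le1+\frac1{4m}\ \text{ for }d<j<2m. \tag{10}
$$

For the second bound, let $\eta=|h^{\rm pas}_j-h^{\rm pas}_{j-1}|$. If $\eta\le1/m$, then $F^{\rm pas}_{j-1,j}\le1+12/m^2$, which suffices. This covers $d<j\le m$.

In the remaining case, $j>m$ and $\eta>1/m$. The passive difference is then at most $3\alpha\eta$ across $(j-1,j)$ and at least $(N-2)\alpha\eta$ across $(j,j+1)$. Hence $\Gamma_j\le1$.

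**Step 2: The weights near a hub.** By (III) and the definition of $d$,

$$
\tfrac12v_j\le y_j\le2v_j\ \ (j<d),\qquad
\sqrt{s(y_j)}\le150v_j\ \ (j\le d),\qquad
\sqrt{s(y_{d+1})}\le150v_d.
$$

Consequently $F^{\rm act}_{j+1,j}\ge cN^2$ for $0\le j<d$, and $F^{\rm act}_{j-1,j}\le2$ for $1\le j<d$.

With two layers, the raw weight of a neighbor in one layer is the factor $F$ of the other layer divided by that neighbor's $s$. Consider the ratio of the raw weights that agent $j$ gives to $j-1$ and to $j+1$.

- In the active layer, for $1\le j\le d$, it equals $\Gamma_js(y_{j+1})/s(y_{j-1})=O(N^{-2})$.
- In the passive layer, for $1\le j<d$, it is $O(F^{\rm act}_{j-1,j}/F^{\rm act}_{j+1,j})=O(N^{-2})$.

In both cases the clipped weights are exactly in the ratio $1:N$.

At a hub, in either layer, the leaf has raw weight $O(\alpha^{-2})$. Both ring neighbors have raw weight at least $cN^2\alpha^{-2}$: one through its small $s$, and the other through $F^{\rm act}_{1,0}$. The clipped weights are exactly in the ratio $1:N:N$.

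**Step 3: Propagation of (I).** We have

$$
\frac{N^{-(j-1)}+N\cdot N^{-(j+1)}}{N+1}=N^{-j},\qquad
\frac{1+N\cdot N^{-1}+N(2-N^{-1})}{2N+1}=1. \tag{11}
$$

The current weights therefore reproduce $h$ exactly at every agent within distance $d-1$ of a hub, including the leaves. At every other agent, the entries of $\alpha h$ differ from those of its neighbors by at most $v_{d-1}\le N^2\varphi/48$. Thus

$$
\|T(x)-\alpha h\|_\infty\le U+N^2\varphi/48\le2\alpha/m.
$$

This is the bound required for the theorem. Its first inequality also gives $\|x'-\alpha'h\|_\infty\le U'$.

**Step 4: Propagation of (II).** Fix $0<j<2m$. Write $y_\pm=y_{j\pm1}$, $B_\pm=B_{j\pm1}$, $\Gamma=\Gamma_j$ and $t=j-d$. After combination, the active value at $j$ is $\frac13y_j+\frac23u$. Here $u$ is the average of $y_-$ and $y_+$ with raw weights proportional to $\Gamma/s(y_-)$ and $1/s(y_+)$, after clipping. We first show that $u$ is at most one of

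$$
u_1=\frac{B_-+NB_+}{N+1},\qquad u_2+2\sqrt\kappa,\qquad u_3=B_-\Big(1-\frac1{2\sqrt N}\Big),
$$

where

$$
u_2=\Big(\frac{\Gamma B_-^{-2}+B_+^{-2}}{1+\Gamma}\Big)^{-1/2}\le2B_+,
$$

and where $u_3$ is needed only for $j\ge m$.

*Case 1: $y_-\le B_+$.* Then $u\le B_+\le u_1$.

*Case 2: $y_->B_+\ge|y_+|$.* Clipping can increase the weight of $y_-$ only up to $1/(N+1)$, in which case $u\le u_1$. Otherwise $u$ is at most the unclipped average. By Jensen's inequality, the square of that average is at most

$$
\frac{1+\Gamma}{\Gamma/s(y_-)+1/s(y_+)}\le u_2^2\Big(1+\frac\kappa{B_+^2}\Big).
$$

Hence $u\le u_2+2\sqrt\kappa$.

*Case 3: $y_->B_+$ and $y_+<-B_+$.* The mirror image of (II) forces $j\ge m$, so $\Gamma\le2$. The weight of $y_+$ in $u$ is at least $1/(N+1)$. Since $s(y_+)/s(y_-)\le(y_--y_+)^2/y_-^2$, it is also at least $y_-^2/(3(y_--y_+)^2)$. Taking the geometric mean of these two bounds gives

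$$
u\le y_--\frac{y_-}{\sqrt{3(N+1)}}\le u_3.
$$

We now compare the three quantities with $B_j$. The difference

$$
\chi_t-\frac{\chi_{t-1}+N\chi_{t+1}}{N+1}
$$

equals $\frac{N-1}{4(N+1)}$ for $t\le0$, equals $\frac N{4(N+1)}$ for $t=1$, and is at least $\frac{N-3}{(N+1)t(t+1)}$ for $t\ge2$. By (11) and $t\le2m$, it follows that $u_1\le B_j-\varphi/(20m^2)$.

For $t\le0$, we have $u_2\le2B_+\le B_j-\varphi$.

For $t\ge1$, put $\lambda=1+1/(12t^2)$. The bound $v_{d+1}\le\varphi/48$ gives $1/B_\pm\ge(t\pm1)/(\lambda\varphi)$. By (10),

$$
\frac{\Gamma(t-1)^2+(t+1)^2}{1+\Gamma}=t^2+1-2t\,\frac{\Gamma-1}{\Gamma+1}\ge t^2+\frac12.
$$

Therefore

$$
u_2\le\frac{\lambda\varphi}{\sqrt{t^2+1/2}}\le\frac{\lambda\varphi}t\Big(1-\frac1{6t^2}\Big)\le B_j-\frac\varphi{12t^3}. \tag{12}
$$

Finally, $j\ge m$ implies $t\ge m-r\ge4\sqrt N$. Then

$$
u_3\le\frac{\lambda\varphi}{t-1}\Big(1-\frac2t\Big)\le\frac{\lambda\varphi}{t+1},
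$$

so $u_3$ also satisfies the bounds in (12).

In every case,

$$
u\le B_j-\frac\varphi{96m^3}+2\sqrt\kappa\le B_j-3\epsilon.
$$

Using $h_j^{\rm act}\le N^{-j}$ and $\mu\le\frac12$, we obtain

$$
y'_j\le(1-\mu)(B_j-2\epsilon)+\mu N^{-j}+\epsilon\le v'_j+\varphi\chi_{j-d}. \tag{13}
$$

Since $d'\ge d$ and $\chi$ is decreasing, (II) holds at the next time.

**Step 5: Propagation of (III).** Let $e_j=y_j-v_j$. For $1\le j\le d$, Step 2 and (11) give

$$
|e'_j|\le(1-\mu)\Big(\frac{|e_j|}3+\frac23\cdot\frac{|e_{j-1}|+N|e_{j+1}|}{N+1}\Big)+\epsilon.
$$

By (III), the expression in the large parentheses is at most

$$
\frac{v_j}m+\varphi\Big(3-\frac jm\Big)-\frac{2\varphi}{3m}\cdot\frac{N-1}{N+1}.
$$

The subtracted term exceeds $2\epsilon$, and $v_j\le v'_j$. Hence (III) holds at the next time for these $j$.

For $d<j\le m$, (13) and its mirror image give $|y'_j|\le v'_j+\varphi$. Thus

$$
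|e'_j|\le2v'_j+\varphi\le4v_{d+1}+\varphi\le2\varphi,
$$

which again gives (III). This completes the induction. ∎
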